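# DIMENSION-FREE ORDERINGS FOR PARALLEL GAUSSIAN ELIMINATION OF POSITIVE DEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The unknowns of any symmetric positive definite system with condition number $\kappa$ can be divided into $O(\log^5 2\kappa)$ levels so that every pivot block of block Gaussian elimination is spectrally within a fixed tolerance of a diagonal matrix. The bound does not depend on the dimension, and order $\log\kappa$ levels can be necessary. We deduce that for each such matrix and each accuracy $\varepsilon$ there is an ordering in which the Parallel Gauss iteration, with its columns started at staggered times, solves the system in $O(\log^7 2\kappa+\log(1/\varepsilon))$ sweeps in exact arithmetic. These orderings come from the solution of the Kadison–Singer problem, and we give no efficient way to find them. We also give orderings, computable in polynomial time, for which both bounds are polylogarithmic in $\kappa$ and the dimension. Fill-in is not controlled.

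## 1. Introduction.

This paper concerns the parallel solution of

$$Ax=b, \tag{1.1}$$

where $A$ is a real symmetric positive definite matrix of order $n\ge2$ with spectral condition number $\kappa$. We write $\ell=1+\log\kappa$, with $\log$ to base two.

Traub [1973] turned Gaussian elimination for tridiagonal matrices into a vector iteration by updating all of its intermediate quantities at once. Heller, Stevenson and Traub [1974] accelerated this Parallel Gauss iteration by rearranging the updates. Under a dominance condition they proved rates which are independent of $n$, and which on a model problem are comparable to that of Chebyshev iteration. They suggested that both techniques might apply much more widely.

The first technique is now used for general sparsity patterns, both to factor (Chow and Patel [2015]) and to substitute (Anzt, Chow and Dongarra [2015]). Without dominance, the standard guarantees are local convergence and finite termination. The errors can grow by many orders of magnitude before termination; see Dargaville and Pain [2026] for a recent account.

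We show that a suitable ordering of the unknowns can replace the dominance condition altogether. Call a positive definite matrix $H$ *$\eta$-diagonal* if

$$(1-\eta)D\preceq H\preceq(1+\eta)D \tag{1.2}$$

for some positive diagonal matrix $D$. There are two main results.

* For every $A$ and $0<\eta\le1/2$, the unknowns can be divided into $O(\eta^{-3}\ell^5)$ levels such that all pivot blocks of the corresponding block elimination are $\eta$-diagonal (Theorem 3.1).
* For every $A$ and $\varepsilon$ there are an ordering, and a starting time for each column, with which scalar Parallel Gauss reaches relative accuracy $\varepsilon$ in $O(\ell^7+\log(1/\varepsilon))$ sweeps in exact arithmetic (Theorem 4.1).

Neither bound involves $n$. Chebyshev iteration needs order $\sqrt\kappa\log(1/\varepsilon)$ steps, although its steps are cheaper. Both results are existence theorems. Each has a polynomial time version with powers of $\log n$ in the bound.

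The first result extends to all positive definite matrices a property of cyclic reduction, which eliminates a tridiagonal system in a few levels with diagonal pivot blocks (Heller [1976]). Multilevel factorizations and reduction-based multigrid search for such levels (Saad [1996], Dargaville and Pain [2026]). For symmetric diagonally dominant matrices, Lee, Peng and Spielman [2015] obtain $O(\log n)$ levels with strongly dominant blocks. For general matrices the closest result we know is the paving theorem of Marcus, Spielman and Srivastava [2015], which gives a dimension-free partition into nearly diagonal *principal* blocks. Such a partition can require order $\kappa$ classes (Section 6.2). Eliminating each class before the next is examined reduces this number to a power of $\log\kappa$.

The closest result to the second is that of Oswald and Zhou [2017]. They paved recursively to find an ordering in which the triangular part of a given matrix has bounded norm, and applied this to SOR. We borrow that idea, but must apply it to matrices which themselves depend on the ordering.

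Section Two states the algorithm. Section Three constructs the levels, and Section Four analyzes the iteration. Section Five shows that an inexpensive random pivoting rule already suffices for the two substitutions. Section Six gives lower bounds and discusses the limits of the theory.

## 2. The Algorithm.

The Cholesky factor $G$, with $A=GG^T$, satisfies

$$g_{ij}=w_{ij}/\sqrt{w_{jj}},\qquad w_{ij}=a_{ij}-\sum_{p<j}g_{ip}g_{jp},\qquad i\ge j .$$

Parallel Gauss evaluates all of these formulas simultaneously, with old values on the right. We make one change. Column $j$ is held at zero until a starting time $s_j$, so that it does not work on data which are still very inaccurate. Given an ordering, the starting times and a number of sweeps $K$, the algorithm is as follows.

1. (Factor.) Let $G^{(0)}=0$. For $k=0,\dots,K-1$, for all $j$ with $s_j\le k$ and all $i\ge j$, let
$$w_{ij}=a_{ij}-\sum_{p<j}g^{(k)}_{ip}g^{(k)}_{jp},\qquad g^{(k+1)}_{ij}=w_{ij}/\sqrt{w_{jj}}. \tag{2.1}$$
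All other entries stay zero. Write $\hat G=G^{(K)}=(I+\hat L)\hat\Gamma$, where $\hat\Gamma$ is diagonal and $\hat L$ is strictly lower triangular.

2. (Forward substitution.) Let $f^{(0)}=0$ and $f^{(k+1)}=b-\hat Lf^{(k)}$ for $k<K$.

3. (Back substitution.) Let $x^{(0)}=0$ and $x^{(k+1)}=\hat\Gamma^{-2}f^{(K)}-\hat L^Tx^{(k)}$ for $k<K$. Return $\hat x=x^{(K)}$.

If $w_{jj}\le0$ we say that a *breakdown* occurs and set column $j$ to zero. For tridiagonal $A$, the squares of the diagonal entries in (2.1) obey Traub's recurrence for the pivots. We write the exact factor as $G=(I+L)\Gamma$.

For disjoint index sets $Q$ and $T$, let

$$A[Q\,|\,T]=A_{QQ}-A_{QT}A_{TT}^{-1}A_{TQ}.$$

This is the block on $Q$ after $T$ has been eliminated. A division into *levels* is an ordered partition $Q_0,\dots,Q_{N-1}$ of the indices. Its *pivot blocks* are $A[Q_j\,|\,Q_0\cup\dots\cup Q_{j-1}]$.

We use three standard facts without comment.

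* The form $y^TA[Q|T]y$ is the minimum of $(y+z)^TA(y+z)$ over $z$ supported on $T$. Hence $A[Q|T]$ decreases as $T$ grows and commutes with diagonal scaling. It inherits any upper or lower bound on $A$ by a diagonal matrix.
* Eliminating $T$ and then $T'$ is the same as eliminating $T\cup T'$.
* If $A$ is the Gram matrix of a family of vectors, then $A[Q|T]$ is the Gram matrix of the *residuals* $x_p$, $p\in Q$, left after the span of the vectors in $T$ is projected out.

Norms are spectral norms. The symbols $\operatorname{diag}$, $\operatorname{off}$ and $\operatorname{low}$ denote the diagonal, off-diagonal and strictly lower triangular parts of a matrix, so $\|\operatorname{off}M\|\le2\|M\|$. The constants $c$, $C$ and those in $O(\cdot)$ are positive and absolute.

## 3. Elimination in Few Levels.

Call a level *good* if its pivot block is $3/5$-diagonal. Equivalently, the block has spectrum in $[1/4,1]$ after a diagonal scaling. We first eliminate $A$ in good levels and then refine them.

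It is not enough to remove a fixed fraction of the unknowns at each level, since that gives a bound involving $\log n$. Each lemma below therefore improves a bound which applies to all the surviving unknowns.

### 3.1 Three Partition Theorems.

We need the following published forms of the solution of the Kadison–Singer problem.

**(P1)** (Kyng, Luh and Song [2020].) Let $v_p$ be vectors and let $\xi_p$ be independent real random variables with finite support. For some outcome of the $\xi_p$,

$$\Big\|\sum_p(\xi_p-\mathbb E\xi_p)v_pv_p^T\Big\|\le4\,\Big\|\sum_p\operatorname{Var}(\xi_p)\|v_p\|^2v_pv_p^T\Big\|^{1/2}.$$

**(P2)** (Marcus, Spielman and Srivastava [2015], Corollary 1.5.) Let $0\preceq H\preceq I$ have diagonal entries at most $\delta$. For each positive integer $r$ there is a partition into $r$ classes $Q$ with $\|H_{QQ}\|\le(r^{-1/2}+\delta^{1/2})^2$. The original statement concerns vectors with $\sum v_pv_p^T=I$; adding short vectors gives this form.

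**(P3)** (Ravichandran and Srivastava [2021].) Given $K$ symmetric matrices with zero diagonal and $0<\theta<1$, there is a partition into at most $CK/\theta^2$ classes such that $\|Z_{QQ}\|\le\theta\|Z\|$ for every class $Q$ and every given matrix $Z$. We say that the partition *$\theta$-paves* these matrices.

### 3.2 Reducing the Diagonal.

The first lemma treats a matrix whose diagonal is close to its norm. Eliminating a well chosen part of such a matrix improves the lower bound on its spectrum.

**Lemma 3.1.** Let $\mu^{-1}I\preceq H\preceq I$. One can eliminate $O(1+\log\mu)$ good levels so that every remaining diagonal entry is less than $63/64$.

*Proof.* Let $B$ be the set of uneliminated indices whose current diagonal entry is at least $63/64$. This set can only shrink. Let $S$ be the current block on $B$, and suppose $\mu^{-1}I\preceq S\preceq I$. If $\mu\le4$, then $B$ is a good level and we finish by eliminating it.

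Otherwise write $I-S=V^TV$. The columns of $V$ have squared length at most $1/64$, and $Y=VV^T$ satisfies $I-Y\succeq\mu^{-1}I$. Apply (P1) to these columns, with $\xi_p$ uniform on $\{0,1\}$. This splits $B$ into $B_1,B_2$ and $V$ into $V_1,V_2$. With $Y_i=V_iV_i^T$ we have

$$\|Y_1-Y/2\|\le1/4 .$$

Thus $\|Y_1\|\le3/4$. The block $I-V_1^TV_1$ has spectrum in $[1/4,1]$, so $B_1$ is a good level. After its elimination the block on $B_2$ is

$$S'=I-V_2^T(I-Y_1)^{-1}V_2 .$$

Put $\mu'=\frac34\mu+\frac12$. Then

$$I-Y_1\preceq\tfrac34I+\tfrac12(I-Y)\preceq\mu'(I-Y),$$

and therefore

$$Y_2=(I-Y_1)-(I-Y)\preceq(1-1/\mu')(I-Y_1).$$

It follows that $\|(I-Y_1)^{-1/2}V_2\|^2\le1-1/\mu'$, that is, $S'\succeq I/\mu'$. We may repeat the argument with $\mu'$ in place of $\mu$. Since $\mu'-2=\frac34(\mu-2)$, the case $\mu\le4$ is reached after $O(\log\mu)$ steps. ∎

**Lemma 3.2.** Let $H$ have spectrum in $[1/\kappa,1]$, and suppose $H\preceq\beta D$, where $D=\operatorname{diag}H$. One can eliminate $O(\beta\ell)$ good levels so that every remaining diagonal entry is at most $127/128$ of its original value.

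*Proof.* Apply (P2) to $\beta^{-1}D^{-1/2}HD^{-1/2}$, with $\delta=1/\beta$ and $r=\lceil300^2\beta\rceil$. Each class $Q$ satisfies

$$H_{QQ}\preceq(1+\tfrac1{300})^2D_{QQ}\preceq\tfrac{129}{128}D_{QQ}.$$

Treat the classes in turn. When $Q$ is reached, its current block still obeys this upper bound, and it is at least $I/\kappa\succeq D_{QQ}/\kappa$. Scale it symmetrically by $\frac{129}{128}D_{QQ}$ and apply Lemma 3.1 with $\mu=2\kappa$. This uses $O(\ell)$ levels for each class, and $\frac{63}{64}\cdot\frac{129}{128}<\frac{127}{128}$. ∎

### 3.3 Reducing the Norm.

In Lemma 3.2 the number $\beta$ may be of order $\kappa$. We therefore apply it only to a weighted sample which represents the whole matrix and has a small $\beta$. As the diagonal of the sample falls, we sample again from within it. The samples are nested, so an index which survives all of them has had its diagonal entry reduced every time.

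Sampling a fixed frame by Kadison–Singer methods is a known device (Nitzan, Olevskii and Ulanovskii [2016], Freeman and Speegle [2019]). Here it alternates with elimination.

**Lemma 3.3.** Let $H$ be positive definite with condition number at most $\kappa$. One can eliminate $O(\ell^4)$ good levels so that the remaining matrix is empty or has norm at most $\|H\|/2$.

*Proof.* Normalize so that $\|H\|=1$. Regard $H$ as a Gram matrix, and let $x_p$ denote the current residuals. An eliminated index has $x_p=0$, and any other has $1/\kappa\le\|x_p\|^2\le1$. We maintain weights $w_p\ge0$, initially all equal to one, and set

$$F=\sum_px_px_p^T,\qquad F_w=\sum_pw_px_px_p^T .$$

The norm of the remaining matrix is $\|F\|\le1$. Call $p$ *active* if it is uneliminated and $w_p>0$.

Let $t=\lceil128\ell\rceil$ and $\alpha=1/(128t^2)$. We perform $t$ rounds and maintain

$$\|F_w-F\|\le\frac i{2t}\quad\text{during and after round } i. \tag{3.1}$$

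In particular $\|F_w\|\le2$ throughout. A round has two steps.

*Sampling.* For each active $p$ with $\pi_p=w_p\|x_p\|^2/\alpha<1$, let $\xi_p$ equal $w_p/\pi_p$ with probability $\pi_p$, and zero otherwise. For all other $p$ let $\xi_p=w_p$. Then

$$\mathbb E\xi_p=w_p,\qquad \operatorname{Var}(\xi_p)\|x_p\|^2\le\alpha w_p .$$

By (P1) we can replace the weights by an outcome of the $\xi_p$ which changes $F_w$ by at most $4\sqrt{2\alpha}=1/(2t)$. No inactive index becomes active.

*Elimination.* Every active index now has $w_p\|x_p\|^2\ge\alpha$. Hence

$$\sum_{p\text{ active}}\frac{x_px_p^T}{\|x_p\|^2}\preceq\frac{F_w}\alpha\preceq\frac2\alpha I .$$

The current block on the active set therefore satisfies the hypothesis of Lemma 3.2 with $\beta=256t^2$. Apply that lemma. Elimination multiplies $F$ and $F_w$ on both sides by the same orthogonal projection, so (3.1) is preserved.

An index which is active after $t$ rounds would have $\|x_p\|^2\le(127/128)^t<1/\kappa$, which is impossible. Thus $F_w=0$ at the end, and (3.1) gives $\|F\|\le1/2$. The number of levels is $t\cdot O(t^2\ell)=O(\ell^4)$. ∎

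### 3.4 Nearly Diagonal Pivot Blocks.

Paving controls principal blocks. The matrix Kantorovich inequality (Marshall and Olkin [1990]), which we rederive in the next proof, transfers this control to pivot blocks.

**Lemma 3.4.** Let $\|H-I\|\le\rho\le3/5$ and $\theta\le1/40$. If a partition $\theta$-paves $\operatorname{off}H$, then in any order of its classes the pivot blocks are $\rho'$-diagonal, where

$$\rho'=5\theta\rho+\frac{\rho^2}{2-\rho^2}.$$

In particular, $\theta=1/40$ gives $\rho'\le\rho/2$, and $\theta=\rho/40$ gives $\rho'\le\rho^2$.

*Proof.* Let $Q$ be a class, $D=\operatorname{diag}H_{QQ}$ and $s=5\theta\rho$. Since $\|\operatorname{off}H\|\le2\rho$ and $D\succeq\frac25I$,

$$(1-s)D\preceq H_{QQ}\preceq(1+s)D .$$

For $|y-1|\le\rho$ we have $(1-\rho^2)/y\le2-y\le1/y$. Hence

$$(1-\rho^2)(H^{-1})_{QQ}\preceq2I-H_{QQ}\preceq(H_{QQ})^{-1}.$$

The pivot block $P$ of $Q$ is at most $H_{QQ}$. It is at least the block left by eliminating every other class, which is $((H^{-1})_{QQ})^{-1}$. Thus

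$$(1-\rho^2)(1-s)D\preceq P\preceq(1+s)D .$$

With $u=\rho^2/(2-\rho^2)$, the ratio of these bounds is

$$\frac{(1+s)(1+u)}{(1-s)(1-u)}\le\frac{1+s+u}{1-s-u}.$$

Multiplying $D$ by a suitable scalar gives the result. The two special cases follow from $u\le\frac{25}{41}\rho^2\le\frac{15}{41}\rho$. ∎

The map $\rho\mapsto\rho^2/(2-\rho^2)$ is exactly the effect of one step of cyclic reduction on a constant tridiagonal matrix with unit diagonal and off-diagonal entries of modulus $\rho/2$.

**Theorem 3.1.** Let $A$ be symmetric positive definite and $0<\eta\le1/2$. There is a division into

$$N\le C\eta^{-3}(1+\log\kappa)^5$$

levels whose pivot blocks are all $\eta$-diagonal.

*Proof.* Apply Lemma 3.3 at most $\lceil\ell\rceil$ times. A nonempty remainder would then have norm below $\lambda_{\min}(A)$, which is impossible. So $A$ has been eliminated in $O(\ell^5)$ good levels.

By (P3) and Lemma 3.4, a $\rho$-diagonal level with $\rho\le3/5$ can be split into at most $C\rho^{-2}$ levels which are $\rho^2$-diagonal. The other pivot blocks are not affected. Put $\rho_i=\eta^{2^{-i}}$, and let $J$ be the largest index with $\rho_J\le3/5$. Then $\rho_J>9/25$, so one splitting makes all levels $\rho_J$-diagonal. A further $J$ splittings make them $\eta$-diagonal. These multiply the number of levels by at most

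$$\prod_{i=1}^JC\rho_i^{-2}\le C^J\eta^{-2}.$$

Since $J\le\log\log(1/\eta)+O(1)$, we have $C^J=O(1/\eta)$. ∎

The conclusion is invariant under diagonal scaling, so $\kappa$ may be taken after the best such scaling.

**Corollary 3.1.** With $\eta$ and $N$ as in Theorem 3.1, and after a permutation, there is a matrix $M=(I+B)D(I+B)^T$, with $D$ diagonal and $B$ strictly lower triangular, such that

$$(1-\eta)M\preceq A\preceq(1+\eta)M\qquad\text{and}\qquad B^N=0 .$$

*Proof.* In the block factorization of $A$, replace each pivot block by its diagonal matrix from (1.2). ∎

Thus every positive definite matrix has an accurate Cholesky preconditioner which can be applied exactly in $O(N)$ vector steps.

### 3.5 A Polynomial Time Construction.

By polynomial time we mean a number of arithmetic operations and symmetric eigenvalue computations which is polynomial in $n$. We use the following theorem of Youssef [2014], a two-sided form of the restricted invertibility principle of Bourgain and Tzafriri [1987].

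**(P4)** Let $x_p$ be nonzero vectors with $\|\sum x_px_p^T\|\le1$, and let $0<\eta\le1/2$. One can find, in deterministic polynomial time, at least $c\eta^2\sum\|x_p\|^2$ of them whose normalized Gram matrix has spectrum in $[1-\eta,1+\eta]$. (A single vector always qualifies, so rounding the count affects only $c$.)

**Theorem 3.2.** For $A$ and $\eta$ as in Theorem 3.1, a division into $O(\eta^{-2}\ell\log^2n)$ levels with $\eta$-diagonal pivot blocks can be found in deterministic polynomial time.

*Proof.* It suffices to halve the norm in $O(\eta^{-2}\log^2n)$ levels. Use the notation of Lemma 3.3, with residuals in $\mathbb R^n$, and suppose $1/2<\|F\|\le1$. Let $q=\lceil\log n\rceil$ and $\phi=\operatorname{tr}F^q$, so that $2^{-q}\le\phi\le n$. For uneliminated $p$ put $u_p=x_p/\|x_p\|$ and $\nu_p=u_p^TF^qu_p\le\phi$. By the power mean inequality,

$$\sum_p\|x_p\|^2\nu_p=\operatorname{tr}F^{q+1}\ge\phi\,(\phi/n)^{1/q}\ge\phi/4 .$$

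The indices with $\nu_p<\phi/(8n)$ contribute at most $\phi/8$. The other values $\nu_p$ lie in $O(\log n)$ ranges $[\nu,2\nu]$, one of which contributes at least $c\phi/\log n$. Applying (P4) to that range gives an $\eta$-diagonal level $Q$ with

$$\sum_{p\in Q}\nu_p\ge c\eta^2\phi/\log n .$$

The orthogonal projection $\Pi$ onto the span of these residuals satisfies $\Pi\succeq\frac12\sum_{p\in Q}u_pu_p^T$. Eliminating $Q$ replaces $F$ by its compression to the kernel of $\Pi$. Jensen's inequality, applied in an eigenbasis of the compression, bounds the new value of $\phi$ by

$$\operatorname{tr}(I-\Pi)F^q\le(1-c\eta^2/\log n)\,\phi .$$

Since $\phi$ starts at most $n$ and stays at least $2^{-q}$ while $\|F\|>1/2$, this can happen only $O(\eta^{-2}\log^2n)$ times. ∎

## 4. Analysis of the Iteration.

We now order the unknowns within each level. Every sweep takes the triangular part of a new matrix, and this can multiply a norm by order $\log n$. To avoid that loss we choose the ordering from left to right, paving at each stage the part of the error which is already determined. The undetermined part turns out to be of second order.

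### 4.1 A Single Level.

Consider a level $Q$ with pivot block $H$, and let $E$ be the block below $H$ in the current Schur complement. Once $Q$ is ordered, its columns of the Cholesky factor are given by

$$H=(\Delta+X)(\Delta+X)^T,\qquad E=Y(\Delta+X)^T,$$

with $\Delta$ positive diagonal and $X$ strictly lower triangular.

During the iteration the earlier levels supply only approximations $H_k$ and $E_k$, with $H_k$ symmetric. Starting from $\Delta_0=X_0=0$ and $Y_0=0$, formula (2.1) reads

$$
\begin{aligned}
W_k&=H_k-X_kX_k^T, & \Delta_{k+1}&=(\operatorname{diag}W_k)^{1/2},\\
X_{k+1}&=(\operatorname{low}W_k)\Delta_{k+1}^{-1}, & Y_{k+1}&=(E_k-Y_kX_k^T)\Delta_{k+1}^{-1}.
\end{aligned} \tag{4.1}
$$

The exact quantities satisfy the same equations without subscripts.

Let $\lambda(K)=O(\log 2K)$ be a positive integer such that any $K+1$ symmetric matrices with zero diagonal can be $\frac1{40}$-paved with at most $2^{\lambda(K)}$ classes. It exists by (P3).

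**Lemma 4.1.** Let $\lambda$ be a positive integer and $\eta=2^{-14}\lambda^{-2}$. Suppose that $\|H-I\|\le\eta$, $\|EH^{-1}E^T\|\le1$, and

$$\|H_k-H\|\le\eta2^{-k},\qquad\|E_k-E\|\le\eta2^{-k}\qquad(0\le k<K).$$

If $\lambda\ge\lambda(K)$, there is an ordering of $Q$ for which (4.1) has no breakdown and

$$\|\Delta_k-\Delta\|+\|X_k-X\|+\|Y_k-Y\|\le3\cdot2^{-k}\qquad(0\le k\le K),$$

$$\|\Delta_k^{-1}\|\le2,\qquad\|X_k\Delta_k^{-1}\|\le1/4\qquad(1\le k\le K).$$

If instead $2^\lambda\ge|Q|$, the same conclusions hold for every ordering.

*Proof.* *The ordering.* We build a tree of subsets of $Q$, depth first and from left to right. The root is $Q$, the children of a node partition it, and the leaves are singletons. The leaves, read from left to right, give the ordering.

When a node $R$ is reached, the indices before it have been ordered. By (2.1) and induction on $k$, the entries of $X_k$ in the rows of $R$ and the earlier columns are then determined, however the ordering is completed. The same is true of $X$. Call these submatrices $U_k$ and $U$, and set

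$$H_k^R=(H_k)_{RR}-U_kU_k^T,\qquad H^R=H_{RR}-UU^T .$$

The matrix $H^R$ is the block on $R$ after the earlier indices are eliminated. We maintain that it is $\eta2^{-d}$-diagonal when $R$ has depth $d$.

Suppose $|R|\ge2$, and scale $H^R$ diagonally to be within $\eta2^{-d}$ of $I$. Choose at most $2^\lambda$ children which $\frac1{40}$-pave the off-diagonal part of this scaled matrix, together with the $K$ matrices $\operatorname{off}(H_k^R-H^R)$. We may assume there are at least two children, since refinement preserves paving. By Lemma 3.4 the maintained property passes to the children.

If $2^\lambda\ge|Q|$, take instead the singletons, in any order, as the children of the root. The paving conditions and the maintained property then hold trivially.

*A norm.* For a matrix $M$ with zero diagonal, let

$$\|M\|_*=\max_R\,2^{\operatorname{depth}R}\,\|M_{RR}\| ,$$

where $R$ runs over the nodes. Consider the entries of $\operatorname{low}M$ which join different children of a node $R$. We bisect the list of children repeatedly, as in the classical estimate for triangular truncation (Kwapień and Pełczyński [1970]). This writes those entries as a sum of $\lambda$ matrices. Each consists of blocks $M_{VV'}$ with disjoint rows and disjoint columns, where $V'$ and $V$ are consecutive intervals in $R$.

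Suppose every such block at depth $d$ has norm at most $a2^{-d}$. Nodes of equal depth are disjoint, so summing over depths gives $\|\operatorname{low}M\|_*\le2\lambda a$. In particular,

$$\|\operatorname{low}M\|_*\le2\lambda\|M\|_* . \tag{4.2}$$

We apply the same estimate to $X$. For such a pair $V',V$ at depth $d$, let $P$ be the block on $V'\cup V$ after all indices before $V'$ are eliminated. It is $\eta2^{-d}$-diagonal, with a diagonal matrix of norm at most $(1+\eta)/(1-\eta)$, and $P\succeq(1-\eta)I$. The block $X_{VV'}$ is $P_{VV'}$ times the inverse transpose of the Cholesky factor of $P_{V'V'}$. Hence $\|X_{VV'}\|\le2\eta2^{-d}$, and so

$$\|X\|_*\le4\lambda\eta. \tag{4.3}$$

*Convergence.* Put $\xi=72\lambda\eta$. Then $3\xi^2\le\eta$ and $\xi<1/200$. We show by induction that

$$\|X_k-X\|_*\le\xi2^{-k},\qquad\|Y_k-Y\|\le2^{-k}. \tag{4.4}$$

For $k=0$ this follows from (4.3) and $YY^T=EH^{-1}E^T$.

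Assume (4.4) for some $k<K$, so that $\|X_k\|_*\le2\xi$. Let $Z=W_k-W$. At a node $R$ of depth $d$,

$$Z_{RR}=(H_k^R-H^R)-B^R,\qquad B^R=(X_k)_{RR}(X_k)_{RR}^T-X_{RR}X_{RR}^T,$$

and

$$\|B^R\|\le3\xi^22^{-k}4^{-d}\le\eta2^{-k}4^{-d}.$$

At the root this gives $\|Z\|\le2\eta2^{-k}$. For a child $R'$ of $R$, the paving gives

$$\|\operatorname{off}Z_{R'R'}\|\le\tfrac1{40}\big(\|\operatorname{off}Z_{RR}\|+2\|B^R\|\big)+2\|B^R\| .$$

Let $z_d\,\eta2^{-k}$ be the largest value of $\|\operatorname{off}Z_{RR}\|$ at depth $d$. Then $z_0\le4$ and $z_{d+1}\le z_d/40+3\cdot2^{-d}$, whence $z_d\le8\cdot2^{-d}$. By (4.2),

$$\|\operatorname{low}Z\|_*\le16\lambda\eta2^{-k}.$$

Next, $\Delta_{k+1}^2=\Delta^2+\operatorname{diag}Z\succeq(1-3\eta)I$. There is therefore no breakdown, $\|\Delta_{k+1}^{-1}\|\le2$, and $\|\Delta_{k+1}-\Delta\|\le2\eta2^{-k}$. Subtracting the exact equations from (4.1) gives

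$$X_{k+1}-X=\big[\operatorname{low}Z+X(\Delta-\Delta_{k+1})\big]\Delta_{k+1}^{-1},$$

$$Y_{k+1}-Y=\big[E_k-E-(Y_k-Y)X_k^T-Y(X_k-X)^T+Y(\Delta-\Delta_{k+1})\big]\Delta_{k+1}^{-1}.$$

Multiplication by a diagonal matrix increases $\|\cdot\|_*$ by at most the norm of that matrix as a factor. Hence

$$\|X_{k+1}-X\|_*\le2(16\lambda\eta+2\eta\xi)2^{-k}\le\xi2^{-k-1},$$

$$\|Y_{k+1}-Y\|\le2(3\eta+3\xi)2^{-k}\le2^{-k-1}.$$

This proves (4.4). The stated bounds follow from it and the estimates for $\Delta_{k+1}$. ∎

### 4.2 A Priori Bounds.

We can now bound the number of sweeps for the whole algorithm.

**Theorem 4.1.** Let $A$ be symmetric positive definite and $0<\varepsilon<1$. In each of the following cases the algorithm of Section Two, in exact arithmetic, has no breakdown and gives

$$\|\hat G-G\|\le\varepsilon\|G\|,\qquad\|\hat x-x\|\le\varepsilon\|x\|\quad\text{for every } b .$$

(i) For some ordering and starting times, depending on $A$ and $\varepsilon$, and some

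$$K\le C\big((1+\log\kappa)^7+\log(1/\varepsilon)\big).$$

(ii) For an ordering and starting times computed from $A$ alone in deterministic polynomial time, and every

$$K\ge C\big((1+\log\kappa)^2\log^7n+\log(1/\varepsilon)\big).$$

*Proof.* Normalize so that $\|A\|=1$. In case (i) let $\lambda=\lambda(K)$, where $K$ is fixed at the end. In case (ii) let $\lambda=\lceil\log n\rceil$. Put

$$\eta=2^{-14}\lambda^{-2},\qquad m=\lceil\log(140\kappa/\eta)\rceil .$$

Take levels $Q_0,\dots,Q_{N-1}$ from Theorem 3.1 in case (i), and from Theorem 3.2 in case (ii). Start the columns of $Q_j$ at time $jm$, and assume $K\ge Nm$. Let $D_j$ be the diagonal matrix in (1.2) for the $j$th pivot block. Its entries lie in $[1/(2\kappa),2]$.

*The factorization.* Let $G_j$ denote the columns of $G$ in $Q_j$, so $\|G_j\|\le1$. We order the levels one after another so that

$$\|G_j^{(k)}-G_j\|\le5\cdot2^{-(k-jm)}\qquad(jm\le k\le K). \tag{4.5}$$

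Suppose this has been done for the levels before $j$. The matrices

$$S_k=A-\sum_{i<j}G_i^{(jm+k)}\big(G_i^{(jm+k)}\big)^T,\qquad S=A-\sum_{i<j}G_iG_i^T$$

are then determined, independently of the ordering within the remaining levels. By (4.5) for $i<j$,

$$\|S_k-S\|\le35\sum_{i<j}2^{-k-(j-i)m}\le70\cdot2^{-m-k}\le\frac{\eta2^{-k}}{2\kappa}.$$

Scale the rows and columns in $Q_j$ by $D_j^{-1/2}$. The blocks of $S_k$ and $S$ in block column $j$ become matrices $H_k,E_k$ and $H,E$ which satisfy the hypotheses of Lemma 4.1 for $k<K-jm$. The block column $G_j^{(jm+k)}$ consists of $D_j^{1/2}(\Delta_k+X_k)$ above $Y_k$. The lemma therefore provides an ordering of $Q_j$ for which (4.5) holds.

Let $\tau=2^{Nm-K}$. Summing (4.5) over $j$ gives

$$\|\hat G-G\|\le\tau. \tag{4.6}$$

*The substitutions.* Let $D$ be the direct sum of the $D_j$, and write

$$D^{-1/2}\hat LD^{1/2}=L_0+L_1,$$

where $L_0$ is block diagonal and $L_1$ is strictly block lower triangular. The blocks of $L_0$ are the final matrices $X_k\Delta_k^{-1}$, so $\|L_0\|\le1/4$. The matrix $I+L_0+L_1$ equals $D^{-1/2}\hat G$ times the direct sum of the final $\Delta_k^{-1}$. Its norm is at most $4\sqrt{2\kappa}$, and hence $\|L_1\|\le7\sqrt\kappa$.

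For $|z|=2$ we have

$$(I-zL_0-zL_1)^{-1}=\sum_{i<N}\big[(I-zL_0)^{-1}zL_1\big]^i(I-zL_0)^{-1},$$

which has norm at most $(28\sqrt\kappa)^N$. Cauchy's estimate for the coefficient of $z^K$, followed by removal of the scaling, gives

$$\|\hat L^K\|\le2\sqrt\kappa\,(28\sqrt\kappa)^N2^{-K}\le\tau. \tag{4.7}$$

Put $R=(-\hat L)^K$. Steps 2 and 3 produce

$$\hat x=(I-R)^T(\hat G\hat G^T)^{-1}(I-R)\,b .$$

Suppose $\tau\le\varepsilon/(12\kappa^2)$. By (4.6), $\|\hat G\hat G^T-A\|\le3\tau$. Thus $(\hat G\hat G^T)^{-1}$ has norm at most $2\kappa$ and is within $6\kappa^2\tau$ of $A^{-1}$. With (4.7) we obtain

$$\|\hat x-x\|\le12\kappa^2\tau\|b\|\le\varepsilon\|x\| .$$

*The number of sweeps.* It remains to satisfy

$$K\ge Nm+\log(12\kappa^2/\varepsilon). \tag{4.8}$$

In both cases $m=O(\lambda\ell)$. In case (ii), $N=O(\ell\log^6n)$, and the assertion follows. In case (i), $N=O(\lambda^6\ell^5)$, so

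$$Nm=O(\ell^6\log^72K)=O(\ell^6K^{1/7}).$$

Hence (4.8) holds for $K=\lceil C(\ell^7+\log(1/\varepsilon))\rceil$ once $C$ is large enough. ∎

## 5. A Variation: Random Pivoting.

If the factorization is computed directly and only the substitutions are iterated, a much cheaper ordering will do. Choose each pivot with probability proportional to its current diagonal entry. This is the randomly pivoted Cholesky rule of Chen, Epperly, Tropp and Webber [2025].

The first step of the proof below bounds the norm of the Schur complements. For related estimates in low-rank approximation see Epperly [2026], and the preprint arXiv:2612.40473, which also uses convex functions of the residual.

**Theorem 5.1.** Let $A$ be symmetric positive definite, $0<\delta<1$ and $\Lambda=\ln(2n/\delta)$. With probability at least $1-\delta$, the exact factor produced by random pivoting satisfies

$$\|L^k\|\le2^{-k}(e\kappa)^{5\Lambda}\quad\text{for all } k .$$

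Each substitution then reduces its error by a factor $\varepsilon$ in $O(\ell\Lambda+\log(1/\varepsilon))$ sweeps.

*Proof.* Let $\|A\|=1$. Run the elimination in continuous time, with index $p$ chosen at rate $S_{pp}$, where $S=S(t)$ is the current Schur complement. This produces the required distribution of pivots.

Consider $\Phi=\operatorname{tr}e^{tS}$, with the trace over the uneliminated indices. Between pivots it grows at rate $\operatorname{tr}Se^{tS}$. Let $y_p=S^{1/2}e_p/\sqrt{S_{pp}}$. The eigenvalues left after pivoting on $p$ are those of the compression of $S$ to $y_p^\perp$. By Jensen's inequality, $\Phi$ then falls by at least $y_p^Te^{tS}y_p$. Since

$$\sum_pS_{pp}\,y_p^Te^{tS}y_p=\operatorname{tr}Se^{tS},$$

$\Phi$ is a nonnegative supermartingale, with $\Phi(0)=n$. By the maximal inequality, with probability at least $1-\delta/2$ we have $t\|S(t)\|<\Lambda$ for all $t$. A nonempty $S$ has norm in $[1/\kappa,1]$. On this event the elimination therefore ends by time $\Lambda\kappa$, and

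$$\int_0^\infty\|S\|\,dt\le\Lambda(1+\ln\kappa). \tag{5.1}$$

Now extend $S$ by zeros to order $n$. Let $L(t)$ contain the columns of $L$ found by time $t$, and let $V_z=(I-zL(t))^{-1}$ with $|z|=2$. A pivot $p$ adds the column $l_p=Se_p/S_{pp}-e_p$, which is supported on the indices still uneliminated. It therefore multiplies $V_z$ on the left by $I+zl_pe_p^T$.

We have $S_{pp}\|l_p\|^2\le(S^2)_{pp}/S_{pp}\le\|S\|$. Also $\|\operatorname{off}S\|\le\|S\|$, since $S$ and its diagonal are both positive semidefinite. For a column $v$ of $V_z$, the expected rate of change of $\|v\|^2$ is thus

$$2\operatorname{Re}\big(z\,v^*(\operatorname{off}S)v\big)+4\sum_pS_{pp}\|l_p\|^2|v_p|^2\le8\|S\|\,\|v\|^2 .$$

Sum over the columns and average over the circle $|z|=2$. By Parseval's identity,

$$\exp\Big(-8\int_0^t\|S\|\Big)\sum_k4^k\|L(t)^k\|_F^2$$

is a nonnegative supermartingale with initial value $n$, where $\|\cdot\|_F$ is the Frobenius norm. It stays below $e^\Lambda$ with probability at least $1-\delta/2$. Together with (5.1) this gives $4^k\|L^k\|_F^2\le(e\kappa)^{9\Lambda}$. ∎

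## 6. Comparison of Orderings.

### 6.1 A Model Problem.

Let $\mathbf 1$ be the vector of ones, let $\kappa\ge2$, and put

$$h=(\kappa-1)/n,\qquad A=(I+h\mathbf 1\mathbf 1^T)^{-1}.$$

This matrix has condition number $\kappa$ and is unchanged by permutations. It therefore gives lower bounds for all orderings at once.

**Proposition 6.1.** (i) If $h\le2\eta$, any division of $A$ into levels with $\eta$-diagonal pivot blocks has at least $\ln\kappa\big/\ln\frac{1+\eta}{1-\eta}$ levels.

(ii) For $n$ sufficiently large, every ordering has $\|L^k\|\ge1/5$ for all $k\le\frac12\ln(\kappa/2)$.

*Proof.* When $r$ indices remain, the Schur complement is $I-\frac h{1+hr}\mathbf 1\mathbf 1^T$. A level of size $s$ then has eigenvalue $1$ with multiplicity $s-1$. Its other eigenvalue is the reciprocal of

$$\frac{1+hr}{1+h(r-s)}. \tag{6.1}$$

Averaging (1.2) over permutations allows us to take $D$ scalar. So for $s\ge2$ the ratio (6.1) is at most $\frac{1+\eta}{1-\eta}$. For $s=1$ it is at most $1+h$, which obeys the same bound. The product of the ratios over all levels is $\kappa$, and (i) follows.

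A column of $-L$ which is followed by $r$ indices has $r$ entries equal to $h/(1+hr)$. Hence $n^{-1}\mathbf 1^T(-L)^k\mathbf 1$ is a Riemann sum in the variables $u=1+hr$. As $n\to\infty$ it tends to

$$\frac1{\kappa-1}\int_1^\kappa\Pr(uU_1\cdots U_k\ge1)\,du,$$

where the $U_i$ are independent and uniform on $(0,1)$. The mean of $-\ln(U_1\cdots U_k)$ is $k$. By Markov's inequality the integrand is at least $1/2$ for $u\ge\kappa/2$. The limit is therefore at least $1/4$, which proves (ii). ∎

### 6.2 Counterexamples.

Two examples show that both elimination and reordering are needed.

For the matrix $I+h\mathbf 1\mathbf 1^T$, a principal block of size $s\ge2$ has condition number $1+hs$. By the averaging argument above, it is $\eta$-diagonal only if $hs\le2\eta/(1-\eta)$. When $h\le2\eta$, a partition into $\eta$-diagonal principal blocks thus needs at least $(\kappa-1)(1-\eta)/(2\eta)$ classes. So Theorem 3.1 is false if pivot blocks are replaced by principal blocks.

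Next let $Z$ be the lower shift matrix, $G=(I+\frac34Z)^2$ and $A=GG^T$. This pentadiagonal matrix has $\kappa\le7^4$ for every $n$. In the given order $L=\frac32Z+\frac9{16}Z^2$, so $L^k$ has an entry equal to $(3/2)^k$ for every $k<n$. The substitutions can therefore require $n$ sweeps even with the exact factor. After reordering, Theorem 4.1 gives $O(1+\log(1/\varepsilon))$ sweeps for all three steps.

### 6.3 Computational Considerations.

Our bounds count sweeps, each of which takes $O(\log n)$ parallel time. We do not control fill-in. A factorization sweep may cost $O(n^3)$ operations and a substitution sweep $O(n^2)$, so no saving in work over Chebyshev iteration is claimed. Nor do we improve the parallel complexity of solving linear systems, since Newton's iteration already inverts $A$ in a logarithmic number of matrix products (Pan and Reif [1985]). The theorems concern Gaussian elimination itself, and bound how much of its sequential dependence remains in a good ordering.

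The starting times depend on an upper bound for $\kappa$, and the ordering of Theorem 4.1(ii) costs more to find than one direct factorization. The constants are large. We have made no rounding error analysis and no numerical tests. Of the orderings considered, only that of Section Five is inexpensive.

For fixed $\eta$, the worst-case number of levels lies between constant multiples of $\log\kappa$ and $\log^5 2\kappa$. We do not know the correct exponent, or whether a bound independent of $n$ can be attained in polynomial time.
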